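# What Self-training Minimizes: A Free Energy Law for Pseudo-labeling without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training repeatedly fits a classifier to its own confident predictions. It is believed to move the decision boundary into regions of low density, but existing guarantees rely on regularization, averaging or small gradient steps. We study linear classifiers that are trained to convergence, without regularization, on a fresh batch of pseudo-labels in every round. The data consist of a general low-dimensional component and high-dimensional Gaussian noise. When the batch size is a large multiple of the dimension, we prove that the iterations perform approximate gradient descent on an explicit free energy: $c_*$ times the expected number of *rejected* samples, minus the entropy of the classifier. The constant $c_*\approx1.248$ is the same for all distributions and all acceptance thresholds. With no threshold, self-training converges to random guessing from every initialization, however well separated the classes are. With a positive threshold, it descends the clustering error. For symmetric mixtures we find the exact transition between forgetting and learning, and the exact limiting accuracy, which is governed by the number of samples thrown away.

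## 1 Introduction

Labels are expensive and unlabeled data are plentiful. Self-training is the simplest way to exploit this. A teacher labels a batch, the predictions of low confidence are rejected, and a student is fitted to the rest. The student then becomes the teacher.

Oymak and Gulcu [1] raised three questions about this procedure: whether rejection provably helps, whether regularization can be dropped as it often can in supervised learning, and which properties of the data determine success. They solved the dynamics of an averaging estimator on two Gaussians. They also showed that unregularized least squares can make no progress on a mixture without margin, and argued that regularization is critical for classification losses. They left open the analysis of iterated logistic regression and of more complex distributions.

The unregularized case is puzzling. The teacher already separates its own pseudo-labels, so rescaling it sends the training loss to zero. Whatever the student learns must come from the implicit bias of training, and there is no evident population objective that the rounds decrease.

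**Contributions.** We identify such an objective and use it to answer the three questions in the regime of large batches.

- **A Free Energy Law:** For general latent distributions, unregularized self-training follows the gradient of a combination of clustering error and entropy, with a universal exchange rate between them (Theorem 3.2). Low-density separation follows as a consequence (Corollary 3.3).

- **Forgetting without Rejection:** At threshold zero, the distribution cancels out of the objective. Every initialization, including an optimal one, converges to chance accuracy (Theorem 4.1).

- **A Sharp Transition:** For the mixture models of [1], rejection alone suffices for learning, with neither regularization nor class margin. We compute the critical threshold and the limiting accuracy (Theorem 4.3).

### 1.1 Prior Art

Transductive methods optimize a low-density objective explicitly [2, 3]. When pseudo-labels are refreshed after every gradient step, self-training is gradient descent on an unsupervised loss by construction. Chen et al. [4] and Frei et al. [5] analyze this regime under norm constraints or weight normalization. Kumar et al. [6] show the importance of regularization in gradual domain adaptation.

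Besides [1], the closest work is by Takahashi [7]. He uses the non-rigorous replica method to study iterated ridge-regularized self-training on two Gaussians, and derives a continuum limit for soft labels and small ridge. Wu et al. [8] prove signal forgetting for linear regression with fewer samples than dimensions. With more samples than dimensions their ridgeless iteration is constant. Our forgetting theorem resembles the convergence of iterated Bayesian learners to their prior [9], but our learner is deterministic and has no Gibbs sampler structure. Selection by margin is also studied in data pruning [10, 11] and two-stage risk minimization [12].

Our one-round formula (Theorem 3.1) is a standard application of the Gaussian min-max theorem [13], following [14, 15]. The scalar problem that defines $c_*$ also underlies the classical learning curve of the maximal stability perceptron [16]. To our knowledge, the free energy law and its consequences are new.

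## 2 Problem setup

We write $|\cdot|$ for the Euclidean norm and $a\wedge b$ for the minimum. The variables $G,G_1,G_2,\dots$ are standard normal and independent of everything else, and $\varphi$ is their density. Gradients of functions on a sphere are spherical gradients.

**Definition 2.1 (Latent model).** Let $\mathbb R^p=\mathbb R^k\oplus V_1\oplus\dots\oplus V_J$ be an orthogonal decomposition, and let
$$x=(\zeta,\sigma_1g_1,\dots,\sigma_Jg_J).$$
Here $g_j$ is standard Gaussian in $V_j$, and $\zeta$ is sub-Gaussian with a positive Schwartz density. The label is $y\in\{\pm1\}$, and $(y,\zeta),g_1,\dots,g_J$ are independent. As $p\to\infty$, we keep $k,J\ge1$, the $\sigma_j>0$ and the law of $(y,\zeta)$ fixed, and $\dim V_j/p\to\pi_j>0$.

Any sub-Gaussian vector in $\mathbb R^k$ plus independent nondegenerate Gaussian noise is an admissible $\zeta$. So the data may have any number of clusters, of any shapes and weights.

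Given a unit teacher $\beta$ and a threshold $\Gamma\ge0$, one round has two steps.

- **Step 1: Label and reject.** Draw $u$ fresh inputs. Accept those with $|\beta\cdot x_i|\ge\Gamma$ and set $\hat y_i=\operatorname{sgn}(\beta\cdot x_i)$.
- **Step 2: Fit to convergence.** Return
$$\beta^+=\arg\max_{|\beta'|\le1}\ \min_{i\text{ accepted}}\ \hat y_i\,\beta'\cdot x_i ,$$
or $\beta$ if nothing is accepted.

The unit vector $\beta^+$ is the limiting direction of gradient descent on the unregularized logistic loss [17]. Thus $\beta_{t+1}=\beta_t^+$ is the Fresh-ST scheme of [1] with unregularized logistic regression. Throughout, $u/p\to\bar u$.

Let $d=k+J$. The *state* of $\beta$ is $\theta(\beta)=(\alpha,\rho_1,\dots,\rho_J)$, where $\alpha$ is the component of $\beta$ in $\mathbb R^k$ and $\rho_j$ is the norm of its component in $V_j$. States lie in $\mathbb S_+=\{\theta\in S^{d-1}:\rho_j\ge0\text{ for all }j\}$, and we write $\rho=\min_j\rho_j$. With $Z=(\zeta,\sigma_1G_1,\dots,\sigma_JG_J)$, the pair $(y,\beta\cdot x)$ has the law of $(y,\theta\cdot Z)$. Hence the state determines the test error.

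## 3 Understanding Self-Training as Free Energy Minimization

We begin with a single round. Let $D=\operatorname{diag}(\sigma_j)$ and $\omega=(\sqrt{\pi_j})_{j\le J}$. For $\theta\in S^{d-1}$, $w\in\mathbb R^d$ and $b\in\mathbb R^J$, set
$$\Psi(w,b,\kappa)=\Big(\bar u\,\mathbb E\big[1(|\theta\cdot Z|\ge\Gamma)\,(\kappa-\operatorname{sgn}(\theta\cdot Z)\,w\cdot Z-|Db|\,G)_+^2\big]\Big)^{1/2}-\omega\cdot Db .$$
Consider the convex program
$$\max\ \kappa\quad\text{subject to}\quad\Psi(w,b,\kappa)\le0,\quad|w|^2+|b|^2\le1.\tag{3.1}$$
From its solution define
$$F(\theta)=\Big(w_1,\dots,w_k,\ \big(\sqrt{w_{k+j}^2+b_j^2}\big)_{j\le J}\Big).$$

**Theorem 3.1 (State evolution).** *Fix $\bar u>0$ and $\Gamma\ge0$. Program (3.1) has a unique solution, and $F:\mathbb S_+\to\mathbb S_+$ is continuous. For each $\eta>0$ there is $c>0$ such that, for all large $p$ and all unit $\beta$,*
$$\mathbb P\big(|\theta(\beta^+)-F(\theta(\beta))|>\eta\big)\le e^{-cp}.$$

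By induction, if $\theta(\beta_0)\to\theta_0$, then $\theta(\beta_t)$ converges in probability to the *orbit* $\theta_t=F^t(\theta_0)$.

### 3.1 The objective of iterative self-training

Define the clustering error, introduced in [1, Section 5], and the entropy:
$$\mathcal E_\Gamma(\theta)=\mathbb P(|\theta\cdot Z|<\Gamma),\qquad S(\theta)=\sum_j\pi_j\log\rho_j .$$
Let $M_l(s)=\mathbb E(s-G)_+^l$. The function $3sM_2(s)-M_3(s)$ is negative at $0$ and has derivative $6sM_1(s)$, so it has a unique positive zero $s_*\approx0.639$. Put
$$c_*=M_2(s_*)\approx1.248,\qquad\boxed{\ \Phi(\theta)=c_*\,\bar u\,\mathcal E_\Gamma(\theta)-S(\theta).\ }$$

**Theorem 3.2 (Free energy law).** *Fix a latent model and $\Gamma_0>0$. There are constants $c,C,t_0,\bar u_0>0$ and symmetric operators $cI\preceq A(\theta,\Gamma)\preceq CI$ on $\theta^\perp$, smooth and independent of $\bar u$, such that the following hold for all $\bar u\ge\bar u_0$ and $\Gamma\in[0,\Gamma_0]$.*

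*(a) If $\rho\ge1/\bar u$, then*
$$F(\theta)=\theta-\bar u^{-2}\big(A\nabla\Phi(\theta)+e\big),\qquad|e|\le\frac{C}{\bar u\rho}\Big(|\nabla\Phi(\theta)|+\frac1\rho\Big).\tag{3.2}$$

*(b) Every orbit satisfies $\rho(\theta_t)\ge c\sqrt{t\wedge\bar u}/\bar u$. For $t\ge t_0$,*
$$\Phi(\theta_{t+1})\le\Phi(\theta_t)-c\,\bar u^{-2}|\nabla\Phi(\theta_t)|^2+C\,(\bar u\rho(\theta_t))^{-4}.\tag{3.3}$$

By (b), after $\bar u$ rounds the factor $1/(\bar u\rho)$ in (3.2) is $O(\bar u^{-1/2})$.

To interpret $\Phi$, let $N(\beta)=u\,\mathcal E_\Gamma(\theta(\beta))$ be the expected number of rejected samples. The uniform measure on classifiers gives the state $\theta$ weight $e^{pS(\theta)+o(p)}$. So $\Phi$ is the free energy per dimension of the Gibbs measure $e^{-c_*N(\beta)}d\beta$. The distribution enters $\Phi$ only through rejection, and its other features affect only the preconditioner $A$.

This simplicity comes from an exact cancellation. The variation of the density near the boundary pulls the student in one direction, and the noise it fits displaces it in another. Each effect depends on the distribution. A Gaussian integration by parts, together with the optimality of the margin, shows that they add up to $A\nabla S$.

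**Corollary 3.3 (Low-density separation).** *Fix $\Gamma,\eta>0$. For all sufficiently large $\bar u$, every orbit satisfies*
$$\sup_t\mathcal E_\Gamma(\theta_t)\le\mathcal E_\Gamma(\theta_0)+\eta,\qquad\limsup_{t\to\infty}|\nabla\mathcal E_\Gamma(\theta_t)|\le\eta .$$

In [1], the clustering error is controlled by solving a nonconvex empirical risk problem. The corollary shows that ordinary self-training is a local descent method for the same quantity.

## 4 Algorithmic Insights: Importance of Rejection

### 4.1 Forgetting with No Rejection

**Theorem 4.1.** *Fix any latent model and let $\Gamma=0$. For every sufficiently large $\bar u$, all orbits converge uniformly to a single fixed point, which has $\alpha=0$. Moreover, for each $\eta>0$ there are $T,c>0$ such that, for all large $p$, all $\beta_0$ and all $t\ge T$,*
$$\mathbb P\big(|\text{test error of }\beta_t-\tfrac12|>\eta\big)\le e^{-cp}.$$

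A large batch slows the forgetting but does not change where it ends. The averaging estimator behaves differently, since it improves at $\Gamma=0$ when batches are large [1]. This confirms, for self-training without rejection, the view of [1] that regularization is critical.

How large $\bar u$ must be necessarily depends on the distribution.

**Proposition 4.2.** *Let $x=y\mu+\sigma g$ with $|\mu|=1$, $y$ uniform and $g\sim\mathcal N(0,I_p)$, and let $\Gamma=0$. Fix $\bar u>0$ and an initial correlation $\alpha_0\in(0,1)$ with $\mu$. If $\sigma$ is small enough, then $\alpha_t>\alpha_0$ for all $t\ge1$.*

For such a $\sigma$, Theorem 4.1 shows that enlarging the batch turns success into total failure.

### 4.2 Learning with Rejection

Consider the generalized mixture model of [1],
$$x=yX\mu+\sigma g,$$
where $X\ge0$ is an independent sub-Gaussian scalar that is not almost surely zero. This is a latent model with $k=J=1$, and $\alpha=\beta\cdot\mu$ is the correlation with the optimal classifier. Define
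$$L_\Gamma(\alpha)=-\frac1\alpha\frac{d\mathcal E_\Gamma}{d\alpha}=\frac{2\varphi(\Gamma/\sigma)}{\sigma\alpha}\,\mathbb E\Big[Xe^{-\alpha^2X^2/2\sigma^2}\sinh\frac{\Gamma\alpha X}{\sigma^2}\Big],$$
$$\ell(\alpha)=\lim_{\Gamma\to0}\frac{L_\Gamma(\alpha)}\Gamma=\frac{\sqrt{2/\pi}}{\sigma^3}\,\mathbb E\big[X^2e^{-\alpha^2X^2/2\sigma^2}\big],\qquad\gamma_c=\frac{\sqrt{\pi/2}\,\sigma^3}{c_*\,\mathbb EX^2}.$$

**Theorem 4.3 (Sharp transition).** *For large $\bar u$, $\Gamma\in[0,\Gamma_0]$ and $\alpha_0\in(0,1]$, the sequence $\alpha_t$ converges monotonically to a limit $\alpha_\infty$. The following hold as $\bar u\to\infty$, uniformly in $\alpha_0$.*

*(a) If $\Gamma=\gamma/\bar u$ with $\gamma<\gamma_c$, then $\alpha_\infty=0$ for all large $\bar u$.*

*(b) If $\Gamma=\gamma/\bar u$ with $\gamma>\gamma_c$, then $\alpha_\infty$ tends to the unique root in $(0,1)$ of*
$$c_*\gamma\,(1-\alpha^2)\,\ell(\alpha)=1.$$

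*(c) If $\bar u\Gamma\to\infty$, in particular if $\Gamma>0$ is fixed, then*
$$1-\alpha_\infty^2=\frac{1+o(1)}{c_*\,\bar u\,L_\Gamma(1)}.$$

Class margin does not decide the outcome. Part (c) covers the folded normal $X$, for which least-squares self-training makes no progress at any threshold [1, Section 4.1]. Part (a) covers mixtures with arbitrarily large margin.

### 4.3 The Value of a Rejected Sample

Take two Gaussians, so that $X=1$. Differentiating $L_\Gamma(1)$ shows that the best leading constant in (c) is attained when $\Gamma\tanh(\Gamma/\sigma^2)=1$.

As $\Gamma\to0$ we have $L_\Gamma\sim\mathcal E_\Gamma/\sigma^2$, uniformly in $\alpha$. If also $\bar u\Gamma\to\infty$, part (c) becomes
$$\frac{\alpha_\infty^2}{1-\alpha_\infty^2}\sim\frac{c_*N}{\sigma^2p},$$
where $N$ is the expected number of samples rejected per round at the limit. For the averaging estimator with $n$ true labels, the same ratio is asymptotically $n/(\sigma^2p)$ [1, Lemma A.1]. So in the steady state, each sample rejected per round is worth about $1.248$ true labels.

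## 5 Conclusions

With large fresh batches, unregularized self-training trades the number of rejected samples against entropy at a universal rate. Rejection is what lets it learn, and without rejection it forgets everything. Our results concern linear classifiers, with $p\to\infty$ taken first and $\bar u$ above a distribution-dependent constant. We have not proved that the stationary law at finite $p$ is close to $e^{-c_*N(\beta)}d\beta$. That question and the multiclass case remain open.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

**The program.** The function $\Psi$ is convex and positively homogeneous in $(w,b,\kappa)$, as one sees by writing $|Db|G$ as $\sum_j\sigma_jb_jG_j'$ with new standard normals $G'_j$. It is jointly continuous in these variables and $\theta$.

The value $\kappa^*$ is finite because samples are accepted with positive probability. At $w=\theta/2$, $Db=l\omega$, $\kappa=0$, we have $\Psi=O(l^{3/2})-l<0$ for small $l>0$, since $\theta\cdot Z$ has a bounded density. Thus $\kappa^*>0$, and by convexity every $\kappa<\kappa^*$ admits a point of the ball with $\Psi<0$.

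By homogeneity every maximizer has unit norm. Strict convexity of the ball then makes the maximizer $(w^*,b^*)$ unique. Replacing each $b_j$ by $|b_j|$ does not increase $\Psi$, so $b^*\ge0$. Strict feasibility, compactness and uniqueness give continuity of the solution in $\theta$.

**The comparison theorem.** We use the following result [13]. Let $H$ be a matrix and $g,h$ vectors, all with independent standard normal entries. Let $K,\Lambda$ be compact and $\psi$ continuous. Put
$$O=\min_{(w,v)\in K}\max_{\lambda\in\Lambda}\ \lambda\cdot Hv+\psi(w,v,\lambda),$$
$$O'=\min_{(w,v)\in K}\max_{\lambda\in\Lambda}\ |v|\,g\cdot\lambda+|\lambda|\,h\cdot v+\psi(w,v,\lambda).$$
Then $\mathbb P(O<a)\le2\mathbb P(O'\le a)$. If $K,\Lambda$ are convex and $\psi$ is convex-concave, then also $\mathbb P(O>a)\le2\mathbb P(O'\ge a)$. (To include the variable $w$, apply the usual statement to $(lw,v)$ and let $l\to0$.)

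**Reduction.** By compactness and continuity of $F$, it suffices to treat sequences of teachers whose states converge to some $\theta$. In each $V_j$, choose a unit vector along the teacher's component, arbitrarily if that component vanishes. Let $Z_i$ be the coordinates of $x_i$ along $\mathbb R^k$ and these vectors, and condition on all $Z_i$.

Write a classifier as $(w,v_1,\dots,v_J)$, with $v_j$ in the remaining part of $V_j$. Put $v=(\sigma_jv_j)_j$ and $b_j=|v_j|$. Its signed scores on the accepted samples are $\hat y_iw\cdot Z_i+(Hv)_i$, where $H$ is standard Gaussian. A compact set $K$ of classifiers contains one with margin at least $\kappa$ exactly when
$$O=\min_K\ \max_{\lambda\ge0,\,|\lambda|\le1}\ \sum_i\lambda_i\big(\kappa-\hat y_iw\cdot Z_i-(Hv)_i\big)$$
is zero. Let $Y_i=\kappa-\hat y_iw\cdot Z_i-|v|g_i$. The inner maximum in $O'$ lies between
$$|Y_+|-\sum_j\sigma_j|h_j|b_j\qquad\text{and}\qquad(|Y_+|-h\cdot v)_+ ,$$
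where $h_j$ is the $j$th block of $h$.

Divided by $\sqrt p$, the first expression converges to $\Psi(w,b,\kappa)$ uniformly on the unit ball, with exponentially small deviation probabilities. This follows from Bernstein's inequality on a finite net, because the Lipschitz constant in $(w,b)$ is bounded outside an exponentially unlikely event.

Let $K$ consist of the classifiers in the unit ball with $|(w,b)-(w^*,b^*)|\ge\eta$. For some $\kappa<\kappa^*$, the function $\Psi(\cdot,\kappa)$ is bounded below on $K$ by a positive constant. The first comparison inequality shows that, with probability $1-e^{-cp}$, no member of $K$ has margin $\kappa$.

Next let $K$ be the whole ball. Take a point with $\Psi(w,b,\kappa)<0$ and $b\ge0$, and align each $v_j$ with $h_j$. This gives $O'=0$ with probability $1-e^{-cp}$. The second inequality, with $a\downarrow0$, shows that margin $\kappa$ is attained with probability $1-2e^{-cp}$.

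On both events the student has $(w,b)$ within $\eta$ of $(w^*,b^*)$, so its state is within $\eta$ of $F(\theta)$. ∎

### A.2 Expansion of one round

From now on $\varepsilon=1/\bar u$, and all $O(\cdot)$ bounds are uniform in $\theta\in S^{d-1}$ and $\Gamma\in[0,\Gamma_0]$. Let $P$ be the projection onto $\theta^\perp$, and let $e_j$ be the coordinate vector of $\rho_j$.

Let $q$ be the sum of the densities of $Z$ and $-Z$. It is a positive Schwartz function, and $\operatorname{sgn}(\theta\cdot Z)Z$ has density $q$ on the half-space on the positive side of $\theta$. Thus (3.1) depends on the law of $Z$ only through $q$. The function $q$ is invariant under negating $\zeta$ and under negating any $e_j$ coordinate, so the solution is equivariant under these reflections.

With integrals over $z\in\theta^\perp$, define
$$f=\int q(\Gamma\theta+z)\,dz,\qquad\nu(dz)=f^{-1}q(\Gamma\theta+z)\,dz,$$
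$$m=\mathbb E_\nu z,\qquad W=\mathbb E_\nu zz^\top,\qquad\chi=f^{-1}\int z\,(\theta\cdot\nabla q)(\Gamma\theta+z)\,dz.$$
These are smooth in $(\theta,\Gamma)$. By compactness, $f$ and the eigenvalues of $W$ on $\theta^\perp$ are bounded away from $0$ and $\infty$.

**Lemma A.1.** *We have $\nabla\mathcal E_\Gamma=-fm$ and, for each $j$,*
$$\rho_j\chi+\sigma_j^{-2}WPe_j=Pe_j-\sigma_j^{-2}\Gamma\rho_j\,m.\tag{A.1}$$

*Proof.* The quantity $1-\mathcal E_\Gamma(\theta)$ is the integral of $q$ over $\{\xi:\theta\cdot\xi\ge\Gamma\}$. Turning $\theta$ towards $e\perp\theta$ moves the boundary outwards at speed $e\cdot z$, which gives the first claim.

For the second, $e_j\cdot\nabla q(\xi)=-\sigma_j^{-2}(e_j\cdot\xi)q(\xi)$. Multiply by $z$ and integrate over $\xi=\Gamma\theta+z$. Since $e_j=\rho_j\theta+Pe_j$, integration by parts turns the left side into $f(\rho_j\chi-Pe_j)$. The right side is $-\sigma_j^{-2}f(\Gamma\rho_jm+WPe_j)$. ∎

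**Lemma A.2.** *For small $\varepsilon$, the solution $(w,b)$ of (3.1) is a positive multiple of $(\theta+\varepsilon\delta,\ \varepsilon D^{-1}a)$. Here $\delta\in\theta^\perp$ and $a\in\mathbb R^J$ are smooth in $(\theta,\Gamma,\varepsilon)$ up to $\varepsilon=0$, and $a_j\ge c$.*

*Write $\delta=\delta_0+\varepsilon\delta_1+\varepsilon^2\delta_2$ for the Taylor expansion, with smooth remainder $\delta_2$, and let $r_*=1/(fM_1(s_*))$. There is a smooth positive definite $A(\theta,\Gamma)$ such that*
$$\delta_0=c_*fAm,\qquad\delta_1=A\chi+O(|m|),$$
$$a=r_*\omega+O(|m|+\varepsilon),\qquad AW=\tfrac12r_*^2I+O(|m|).$$

*Proof.* **Step 1: Rescaling.** By homogeneity, (3.1) maximizes $\kappa/|(w,b)|$ on the cone $\{\Psi\le0\}$. Parametrize the rays with $w\cdot\theta>0$ by
$$w=\theta+\varepsilon\delta,\qquad Db=\varepsilon a,\qquad\kappa=\Gamma+\varepsilon h.$$
Substituting $\operatorname{sgn}(\theta\cdot Z)Z=(\Gamma+\varepsilon v)\theta+z$ gives $\Psi=\varepsilon C_\varepsilon$, where
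$$C_\varepsilon=\sqrt{Q_\varepsilon(h,\delta,|a|)}-\omega\cdot a,$$
$$Q_\varepsilon(h,\delta,r)=\int\!\!\int_0^\infty q\big((\Gamma+\varepsilon v)\theta+z\big)\,r^2M_2\Big(\frac{h-v-\delta\cdot z}{r}\Big)\,dv\,dz .$$
For $r>0$, this is smooth in all variables, including at $\varepsilon=0$. Indeed, the derivatives of $q$ decay faster than any power of $|z|$, uniformly in $v$. Those of $M_2$ grow at most polynomially and have Gaussian decay at $-\infty$.

**Step 2: The limit problem.** We maximize $h$ subject to $C_0\le0$. For given $r=|a|$, the best choice is $a=r\omega$. With $s=h/r$ and $\Delta=\delta/r$,
$$Q_0=\tfrac13fr^3K(s,\Delta),\qquad K(s,\Delta)=\mathbb E_\nu M_3(s-\Delta\cdot z).$$
For $h>0$ the constraint reads $h\le3s/(fK)$, so we minimize $K/s$ over $s>0$ and $\Delta$.

Since $\nu$ has a positive density, $K\ge c(1+s+|\Delta|)^3$ and $K$ has a positive definite Hessian. Hence a minimizer exists. At any critical point of $K/s$, with value $\lambda$, the strictly convex function $K-\lambda s$ vanishes together with its gradient. The critical point is therefore the unique minimizer, and it is nondegenerate. It depends smoothly on $(\theta,\Gamma)$ and satisfies
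$$r=\frac3{fK},\qquad s\,\partial_sK=K,\qquad\mathbb E_\nu[z\,M_2(s-\Delta\cdot z)]=0.\tag{A.2}$$

Fix $h$ at its optimal value $3/(f\lambda)>0$. Then
$$Q_0-r^2=\tfrac13fr^3(K-\lambda s),$$
so $\sqrt{Q_0}-r$ has a nondegenerate minimum in $(\delta,r)$ at the optimum. The function $|a|-\omega\cdot a$ has zero gradient and Hessian $(I-\omega\omega^\top)/r$ there. Their sum $C_0$ thus has a nondegenerate minimum in $(\delta,a)$.

**Step 3: Continuation.** Since $\partial_hC_\varepsilon>0$, the constraint is locally $h\le H_\varepsilon(\delta,a)$ with $H$ smooth. By Step 2, $H_0$ has a nondegenerate maximum. Up to an increasing affine transformation, the objective on this boundary is
$$\varepsilon^{-1}\left[\frac{\Gamma+\varepsilon H_\varepsilon(\delta,a)}{\sqrt{1+\varepsilon^2(|\delta|^2+|D^{-1}a|^2)}}-\Gamma\right].\tag{A.3}$$
This extends smoothly to $\varepsilon=0$, where it equals $H_0$.

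The implicit function theorem gives a smooth family of local maxima near each $(\theta,\Gamma,0)$. After normalization these are local, hence global, solutions of the convex program (3.1). By uniqueness the local families agree, and compactness gives a common range of $\varepsilon$. Also $a=r\omega+O(\varepsilon)$, so $a_j\ge c$.

**Step 4: Order zero.** At the limit solution, put
$$B=\int_0^1\mathbb E_\nu\big[M_1(s-l\,\Delta\cdot z)\,zz^\top\big]\,dl,\qquad A=\frac{rM_2(s)}{2c_*f}\,B^{-1}.$$
The last equation of (A.2) says $M_2(s)m=2B\Delta$. Therefore $\delta_0=r\Delta=c_*fAm$ and $\Delta=O(|m|)$.

The second equation now gives $3sM_2(s)-M_3(s)=O(|m|)$. Since $s$ ranges over a compact subset of $(0,\infty)$, it follows that $s=s_*+O(|m|)$. Gaussian integration by parts gives $M_3=sM_2+2M_1$, and hence
$$M_3(s_*)=3M_1(s_*).\tag{A.4}$$
So $r=r_*+O(|m|)$ and $B=M_1(s_*)W+O(|m|)$. The claims about $a$ and $AW$ follow.

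**Step 5: Order one.** Stationarity of (A.3) in $\delta$ says that $\partial_\delta Q_\varepsilon$ equals $\varepsilon\delta$ times a smooth scalar. Differentiate along the solution at $\varepsilon=0$, writing $h_1,r_1$ for the derivatives of $h,|a|$:
$$Q_{\delta\delta}\,\delta_1+Q_{\delta h}\,h_1+Q_{\delta r}\,r_1+Q_{\delta\varepsilon}=O(|\delta_0|)=O(|m|).$$
The quantities $\delta_1,h_1,r_1$ are bounded. At a cost of $O(|m|)$, we may therefore evaluate the second derivatives at $(h,\delta,r)=(r_*s_*,0,r_*)$. There $Q_{\delta h}$ and $Q_{\delta r}$ are multiples of $m$, while
$$Q_{\delta\delta}=2fr_*M_1(s_*)\,W,$$
$$Q_{\delta\varepsilon}=-2f\chi\int_0^\infty v\,\mathbb E(h-v-r_*G)_+\,dv=-\tfrac13fr_*^3M_3(s_*)\,\chi .$$
By (A.4), $\delta_1=\frac12r_*^2W^{-1}\chi+O(|m|)=A\chi+O(|m|)$. ∎

### A.3 Proof of Theorem 3.2

By Lemma A.2, $F(\theta)=\xi/|\xi|$, where $\xi$ is $\theta+\varepsilon\delta$ with each $e_j$ coordinate replaced by
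$$\sqrt{(\rho_j+\varepsilon\,\delta\cdot e_j)^2+\varepsilon^2a_j^2/\sigma_j^2}.\tag{A.5}$$
In particular, $|\xi|^2=1+O(\varepsilon^2)$ and $|F(\theta)-\theta|=O(\varepsilon)$ on $\mathbb S_+$. Reflection symmetry forces $\delta\cdot e_j=0$ when $\rho_j=0$. By smoothness, $\delta\cdot e_j=O(\rho_j)$.

**(a)** Let $R=\varepsilon^2(|m|+\varepsilon)/\rho+\varepsilon^4/\rho^3$. Expanding (A.5) gives
$$\xi-\theta=\varepsilon\delta+\frac{\varepsilon^2r_*^2}2\sum_j\frac{\pi_je_j}{\sigma_j^2\rho_j}+O(R).$$
Normalization gives $F(\theta)-\theta=P(\xi-\theta)+O(|\xi-\theta|^2)$. The last error is $O(R)$, because $|\xi-\theta|=O(\varepsilon|m|+\varepsilon^2/\rho)$. Substituting Lemma A.2,
$$F(\theta)-\theta=\varepsilon c_*fAm+\varepsilon^2A\Big[\chi+\sum_j\frac{\pi_jWPe_j}{\sigma_j^2\rho_j}\Big]+O(R).$$

Multiply (A.1) by $\pi_j/\rho_j$ and sum over $j$. Since $\sum_j\pi_j=1$, the bracket equals
$$\sum_j\frac{\pi_jPe_j}{\rho_j}+O(|m|)=\nabla S+O(|m|).$$
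Together with $fm=-\nabla\mathcal E_\Gamma$, this yields
$$F(\theta)-\theta=-\varepsilon^2A\nabla\Phi+O(R).$$
Finally, $|\nabla S|\le1/\rho$ gives $|m|\le C\varepsilon(|\nabla\Phi|+1/\rho)$. As $\varepsilon\le\rho\le1$, we obtain $R\le C\varepsilon^3\rho^{-1}(|\nabla\Phi|+1/\rho)$, which is (3.2).

**(b)** For every $\theta\in\mathbb S_+$, (A.5) gives
$$\rho_j(F(\theta))^2\ge(1-C\varepsilon)\rho_j^2+c\varepsilon^2.$$
Summing the geometric series proves the lower bound on $\rho(\theta_t)$. So for $t\ge t_0$, the quantity $\iota=\varepsilon/\rho(\theta_t)$ is as small as we wish, provided $t_0$ and $\bar u_0$ are large.

Extend $\Phi$ to be homogeneous of degree zero. On the segment from $\theta_t$ to $\theta_{t+1}$, the $e_j$ coordinates exceed $\rho/2$, so the Hessian of $\Phi$ is $O(\bar u+\rho^{-2})$. Write $g=|\nabla\Phi(\theta_t)|$. Taylor's theorem and (3.2) give
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le\varepsilon^2\big[-cg^2+g|e|+C(\varepsilon+\iota^2)(g^2+|e|^2)\big],$$
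where $|e|\le C\iota(g+1/\rho)$. By Young's inequality, the right side is at most $\varepsilon^2(-cg^2/2+C\iota^2/\rho^2)$. Since $\varepsilon^2\iota^2/\rho^2=\iota^4$, this is (3.3). ∎

### A.4 Proof of Corollary 3.3

Let $E_t=\Phi(\theta_t)/(c_*\bar u)$. By Theorem 3.2(b), for $t\ge t_0$,
$$0\le E_t-\mathcal E_\Gamma(\theta_t)\le C\varepsilon\log\bar u.$$
The first $t_0$ rounds move the state by $O(\varepsilon)$. For $t\le\bar u$, the error term in (3.3) is $O(t^{-2})$. Hence $E_t\le\mathcal E_\Gamma(\theta_0)+C\varepsilon\log\bar u$ for $t_0\le t\le\lceil\bar u\rceil$.

For $t\ge\bar u$ we have $|\nabla S|^2\le C\bar u$, so (3.3) gives
$$E_{t+1}\le E_t-c\varepsilon|\nabla\mathcal E_\Gamma(\theta_t)|^2+C\varepsilon^2.\tag{A.6}$$
Suppose $|\nabla\mathcal E_\Gamma(\theta_t)|>\eta$ at such a time. Steps have length $O(\varepsilon)$, so the gradient stays above $\eta/2$ for $c\eta\bar u$ rounds. For large $\bar u$, the sequence $E_t$ falls by at least $c'\eta^3$ during these rounds.

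By Sard's theorem, choose a finite grid of regular values of $\mathcal E_\Gamma$ on $S^{d-1}$, spanning $[-1,2]$, with gaps smaller than $\frac12(\eta\wedge c'\eta^3)$. The gradient is bounded below wherever $\mathcal E_\Gamma$ is close to a grid value. For large $\bar u$, (A.6) therefore prevents $E_t$ from crossing a grid value upwards. This proves the first claim.

Each fall of size $c'\eta^3$ crosses a grid value downwards, and each value can be crossed only once. So there are finitely many disjoint falls, which proves the second claim. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Global attraction.** At $\Gamma=0$ we have $\Phi=-S$ and $|\nabla\Phi|^2=\sum_j\pi_j^2/\rho_j^2-1$. The only critical point is $\theta_\circ=(0,\omega)$. It is a nondegenerate minimum, because it minimizes the strongly convex function $|\theta|^2/2-S(\theta)$ on $\mathbb R^k\times(0,\infty)^J$.

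For $t\ge\bar u$ we have $\rho^2\ge c\varepsilon$, and always $\rho^{-2}\le C(1+|\nabla\Phi|^2)$. So (3.3) gives
$$\Phi(\theta_{t+1})\le\Phi(\theta_t)-c\varepsilon^2|\nabla\Phi(\theta_t)|^2+C\varepsilon^3 .$$
The gradient is bounded below outside any neighborhood of $\theta_\circ$, and the sublevel sets of $\Phi$ shrink to $\theta_\circ$. Given a neighborhood, every orbit thus eventually stays in it, provided $\varepsilon$ is small.

**Local contraction.** Work in a chart centered at $\theta_\circ$. By (A.5), $F$ is smooth in $(\theta,\varepsilon)$ there. By (3.2), $F=\mathrm{id}+\varepsilon^2V(\cdot,\varepsilon)$ with $V$ smooth and $V(\cdot,0)=-A\nabla\Phi$.

The derivative of $V(\cdot,0)$ at $\theta_\circ$ is $-A\nabla^2\Phi$. This is self-adjoint and negative definite for the inner product defined by $A(\theta_\circ,0)^{-1}$. On a small ball $U$ of that norm, independent of $\varepsilon$, the map $F$ is therefore a $(1-c\varepsilon^2)$-contraction. It maps $U$ into itself because $F(\theta_\circ)-\theta_\circ=O(\varepsilon^3)$.

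Every orbit enters the interior of $U$, and by continuity and compactness it does so in bounded time. All orbits thus converge uniformly to a unique fixed point. Since $F$ commutes with $\alpha\mapsto-\alpha$, this point has $\alpha=0$.

**Test error.** The test error is continuous in $\theta$. It equals $1/2$ when $\alpha=0$, since $\theta\cdot Z$ is then a centered Gaussian independent of $y$. Choose $T$ so that the test error of $F^T(\theta)$ is within $\eta/2$ of $1/2$ for all $\theta$. Conditioning on $\beta_{t-T}$ and applying Theorem 3.1 for $T$ rounds completes the proof. ∎

### B.2 Proof of Proposition 4.2

Let the teacher have correlation $\alpha\ge\alpha_0$, and let $\eta=(1-\alpha_0)/3$. In (3.1), take $w=(1-\eta,0)$, $b=\eta$ and $\kappa=1-2\eta$. The integrand of $\Psi$ vanishes unless the pseudo-label is wrong or a noise term of scale $\sigma$ exceeds $\eta$. By Cauchy–Schwarz, $\Psi=O(e^{-c/\sigma^2})-\sigma\eta$, which is negative for small $\sigma$. Hence $\kappa^*\ge1-2\eta$.

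At the optimum, Jensen's inequality gives $\sqrt{\bar u}\,(\kappa^*-\mathbb E[\hat y\,w\cdot Z])\le\sigma$, where $\hat y=\operatorname{sgn}(\theta\cdot Z)$. Since $0\le\mathbb E[\hat yy]\le1$, we also have $\mathbb E[\hat y\,w\cdot Z]\le(w_1)_++\sigma$. For small $\sigma$, the new correlation therefore satisfies
$$w_1\ge1-2\eta-\sigma-\sigma/\sqrt{\bar u}>\alpha_0.$$
The claim follows by induction. ∎

### B.3 Proof of Theorem 4.3

Here $\theta=(\alpha,\rho)$ with $\rho^2=1-\alpha^2$. Write $F(\alpha)$ for the new correlation, and identify $\theta^\perp$ with $\mathbb R$ through the unit vector $(\rho,-\alpha)$. Lemma A.2 gives
$$F(\alpha)=\frac{\alpha+\varepsilon\rho\delta}{\sqrt{1+\varepsilon^2(\delta^2+a^2/\sigma^2)}}.\tag{B.1}$$

**Monotonicity.** With $\theta=(\cos\vartheta,\sin\vartheta)$, the right side is $\cos\vartheta+\varepsilon U(\vartheta)$. The function $U$ is smooth, uniformly in $(\Gamma,\varepsilon)$, and even by reflection symmetry. So $|U'(\vartheta)|\le C\sin\vartheta$ on $[0,\pi/2]$, and $dF/d\alpha=1+O(\varepsilon)>0$. By symmetry, $F(0)=0$. Thus $F$ is an increasing continuous map of $[0,1]$ into itself, and every orbit converges monotonically to a fixed point.

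**A relative expansion.** By symmetry, $\delta$ vanishes at $\alpha=0$ for all $\varepsilon$. Hence $\delta$ and $\delta_2$ are $O(\alpha)$. In this model, Lemma A.1 reads
$$fm=\alpha\rho L_\Gamma(\alpha),\qquad\rho\chi-\alpha W/\sigma^2=-\alpha+O(|m|).$$
Lemma A.2 gives $\delta^2+a^2/\sigma^2=2AW/\sigma^2+O(|m|+\varepsilon)$. Substituting in (B.1),
$$F(\alpha)-\alpha=\varepsilon c_*A\,\alpha\rho^2L_\Gamma(\alpha)-\varepsilon^2A\,\alpha+O(\varepsilon^2|m|+\varepsilon^3\alpha).$$
Let $Y(\alpha)=c_*\bar u(1-\alpha^2)L_\Gamma(\alpha)$. Since $L_\Gamma$ is bounded, $|m|\le C\alpha\sqrt{\varepsilon Y}$. Uniformly for $\alpha\in(0,1]$, we obtain
$$\frac{F(\alpha)}\alpha-1=\varepsilon^2A\Big(Y-1+O\big(\sqrt\varepsilon\,(1+Y)\big)\Big).\tag{B.2}$$
In particular, every positive fixed point has $Y=1+O(\sqrt\varepsilon)$.

**The three regimes.** The function $L_\Gamma(\alpha)/\Gamma$ extends to a positive continuous function on $[0,\Gamma_0]\times[0,1]$. If $\Gamma=\gamma/\bar u$, then $Y$ converges uniformly to $c_*\gamma(1-\alpha^2)\ell(\alpha)$. This function falls from $\gamma/\gamma_c$ at $\alpha=0$ to $0$ at $\alpha=1$, strictly when $\gamma>0$.

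If $\gamma<\gamma_c$, there is no positive fixed point for large $\bar u$. This proves (a).

If $\gamma>\gamma_c$, then (B.2) gives $F(\alpha)>\alpha$ for small positive $\alpha$, so $\alpha_\infty>0$. Then $Y(\alpha_\infty)\to1$, which proves (b).

If $\bar u\Gamma\to\infty$, then $Y\ge c\,\bar u\Gamma(1-\alpha^2)$. Again $\alpha_\infty>0$ and $Y(\alpha_\infty)\to1$. This forces $\alpha_\infty\to1$, and hence $L_\Gamma(\alpha_\infty)/L_\Gamma(1)\to1$. Solving $Y(\alpha_\infty)=1+o(1)$ for $1-\alpha_\infty^2$ proves (c). ∎
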